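# Min Pacing Can Have Linear Regret in Strongly Monotone Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertising platforms often enforce budgets and return-on-spend (ROS) targets through separate feedback loops. Balseiro et al. showed that *min pacing*, which submits the lower of the two loops' bids, has $O(\sqrt T)$ regret for one bidder in a regular stationary market. They conjectured that low regret persists when all bidders use it, under assumptions like the strong monotonicity that makes budget pacing converge.

We show that strong monotonicity does not suffice. We construct an i.i.d. second-price market, with reserves and correlated values, that is strongly monotone on the range of multipliers in use, for every assignment of constraints to bidders. It has a unique, non-degenerate equilibrium in that range. Yet under min pacing, all but two bidders have $\Omega(T)$ regret. Such a market exists for every common initialization with multiplier above one and every fixed ratio of step sizes of order $T^{-1/2}$. The same lower bound holds for fully coupled dual-based pacing.

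The cause is the slack that the idle loop stores. If this slack is capped, an additive version of min pacing gives every bidder $O(\sqrt T)$ regret in every strongly monotone market that satisfies our regularity condition.

## 1 Introduction

An advertiser who uses an autobidder typically reports a budget and an ROS target. The platform multiplies the advertiser's values by a bid multiplier, which it adjusts as spend and conversions arrive. Balseiro, Bhawalkar, Feng, Lu, Mirrokni, Sivan and Wang [BBF+24] asked how closely the services that enforce the two constraints must cooperate. For a single bidder facing i.i.d. competition, they found that very little cooperation is needed. Under regularity assumptions, taking the minimum of the two proposed bids matches the $O(\sqrt T)$ regret of the fully coupled algorithm.

In practice, the competition consists of other autobidders. With budgets alone, Balseiro and Gur [BG19] showed that simultaneous pacing converges when expected spend is a strongly monotone function of the dual variables. In their discussion of related work, Balseiro et al. conjecture that comparable assumptions would give low regret when all bidders run min pacing. Is strong monotonicity enough when every bidder has two feedback loops? If not, should one strengthen the assumption or change the algorithm? We show that it is not enough, even with a nearly best possible constant, and that a small change to the algorithm makes it enough.

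### 1.1 Idle Pacing Services

Under min pacing, one service sets the bid and the other is idle. The idle service keeps recording slack, so its proposed bid keeps rising. It cannot take control again until this stored slack is used up. Control engineers call this *windup*.

For a single bidder in a stationary market, windup only prolongs the initial transient. With many bidders, it can spread. Bidders who have stored budget bid high until it is gone, which raises the prices paid by a second group. The ROS services of the second group force it to underspend, so it stores budget in turn. If each group stores more than its predecessor used, the transient never ends. We show that this amplification is compatible with strong monotonicity.

### 1.2 Our Results

**The assumption.** The conjecture is stated informally, so we read its hypothesis in a demanding way. We require strong monotonicity of the spends, of the ROS deficits, and of every mixed vector in which each bidder contributes one of the two. We also require Lipschitz continuity, a boundary condition and a non-degenerate equilibrium. These conditions are imposed on a compact range of multipliers above one.

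**Regret bounds.** Table 1 summarizes the results. The lower bound (Theorem 3.2) covers min pacing with exponential or additive updates, as well as dual-optimal pacing. It holds even when the monotonicity constant is within a factor $1-\zeta$ of what it would be without cross-effects between bidders, for any $\zeta>0$. The upper bound (Theorem 3.3) concerns *tethered min pacing*, in which the idle service keeps its proposal close to the submitted multiplier.

| Algorithm | Regret when all bidders use it, under Assumptions 1 and 2 |
|---|---|
| Min | $\Omega(T)$ in some market |
| Dual-optimal | $\Omega(T)$ in some market |
| Tethered min | $O(\sqrt T)$ in every market |

*Table 1: Results for step sizes of order $T^{-1/2}$ and initial multipliers above one.*

**Technical contribution.** Strong monotonicity constrains only the symmetric part of the matrix of price effects. We arrange three teams of bidders in a cycle, and add price effects within teams so that every pair of team members has the same total effect on each other. The symmetric part is then almost positive semidefinite, while the cyclic part is large. We show that the teams take turns bidding high, in phases of geometrically growing length. Two extra bidders start this cycle from a common initialization.

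The lower bound is asymptotic in $T$ for a fixed market, and we have not optimized its constants. It does not address independent values or assumptions of a different kind, such as diagonal dominance.

### 1.3 Related Work

The single-bidder guarantees are due to [BBF+24] for min pacing and to Feng, Padmanabhan and Wang [FPW23] for dual-optimal pacing. Lucier et al. [LPSZ24] study an additive min rule with many bidders and bound liquid welfare without proving convergence. Conditions for the convergence of budget pacing appear in [BG19, AK26].

The closest negative results concern bidders with one constraint each. Paes Leme et al. [PPS+24] exhibit cycles among ROS bidders, and Anagnostides et al. [AGPS26] exhibit chaos. From [PPS+24] we borrow the rock-paper-scissors layout and the device of items on which one bidder sets another's price. Their dynamics cannot cycle in a strongly monotone market.

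Yang, Kumar and Kroer [YKK26] show that fluctuating multipliers cause regret, and our last step is an elementary instance of that principle. They also prove that joint no-regret is PPAD-hard in general markets at polynomial horizons. Our lower bound applies to specific algorithms. It is unconditional, and it holds in markets where another simple decentralized algorithm has $O(\sqrt T)$ regret.

Cycles of growing length are familiar from fictitious play [Sha64] and queueing networks [RS92]. Making an idle controller track the applied signal is a classical remedy for windup [ÅR89]. Our contribution there is the regret bound.

## 2 The setup

There are $n$ bidders and $T$ second-price auctions with reserves. The vector of values and reserve $(v_{1,t},\dots,v_{n,t},r_t)\in[0,1]^{n+1}$ is drawn i.i.d. across rounds. Ties are broken in a fixed order, and bids above $1$ are read as $1$.

Bidder $i$ has budget $\rho_iT$, where $\rho_i\in(0,1]$. Before round $t$ it chooses a multiplier $k_{i,t}$. It bids $k_{i,t}v_{i,t}$, capped by its remaining budget, receives value $u_{i,t}\in\{0,v_{i,t}\}$, and pays $p_{i,t}$. Its *slacks* in that round are
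$$g^{\rm R}_{i,t}=u_{i,t}-p_{i,t},\qquad g^{\rm B}_{i,t}=\rho_i-p_{i,t}.$$
We write $g_i^{\rm R}(k)$ and $g_i^{\rm B}(k)$ for their expectations at the multiplier profile $k$, without budget caps.

**The benchmark.** Fix the realized values, reserves and rival bids. Let $\mathsf{OPT}_i$ be the largest total value that bidder $i$ could have won while spending at most $\rho_iT$ and at most the value won. As in [BBF+24],
$$\mathsf{Regret}_i=\mathbb E\Big[\mathsf{OPT}_i-\sum_{t=1}^T u_{i,t}\Big].$$

### 2.1 The Pacing Rules

Given a step size $\alpha$, each bidder keeps an ROS account and a budget account,
$$a_{i,t}=\alpha\sum_{t'<t}g^{\rm R}_{i,t'},\qquad b_{i,t}=\alpha\sum_{t'<t}g^{\rm B}_{i,t'}.$$
The dual variables of [BBF+24], with step sizes $\alpha$ and $\theta\alpha$, are $\lambda=\lambda_1e^{-a}$ and $\mu=\mu_1e^{-\theta b}$, where $\lambda_1,\mu_1,\theta>0$. The two services propose the multipliers
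$$f(a)=1+1/\lambda,\qquad h(b)=1/\mu. \tag{1}$$
The first two rules below set $k_{i,t}=\Phi(a_{i,t},b_{i,t})$.

**Min pacing.** Here $\Phi(a,b)=\min\{f(a),h(b)\}$. Besides (1), we allow any $C^1$ functions $f,h:\mathbb R\to(0,\infty)$ with positive derivatives whose ranges contain $(1,\infty)$.

**Dual-optimal pacing.** Here $\Phi(a,b)=(1+\lambda)/(\lambda+\mu)$, and $f,h$ are as in (1).

**Tethered min pacing.** Fix an interval $J=[\underline k,\overline k]\subset(1,\infty)$ and a $C^2$ function $\varphi:J\to\mathbb R$ with $\varphi'>0$. The choice $\varphi(k)=-1/k$ corresponds to additive updates of dual variables. The services hold numbers $x^{\rm R}$ and $x^{\rm B}$, which start at a common point in the interior of $\varphi(J)$. In each round:

1. Let $x=\min\{x^{\rm R},x^{\rm B}\}$. Use the multiplier $\varphi^{-1}(x)$, or the corresponding endpoint of $J$ if $x\notin\varphi(J)$.
2. Let $\tilde x^\sigma=x^\sigma+\alpha g^\sigma_{i,t}$ for $\sigma\in\{{\rm R},{\rm B}\}$.
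3. Set $x^{\rm R}=\min\{\tilde x^{\rm R},\tilde x^{\rm B}+w\}$ and $x^{\rm B}=\min\{\tilde x^{\rm B},\tilde x^{\rm R}+w\}$.

Step 3 does not change the minimum, so a service can perform it after learning only that minimum. With $w=\infty$, the algorithm is a min pacing rule for as long as $x\in\varphi(J)$.

## 3 Theoretical Analysis of Simultaneous Pacing

Our assumptions refer to a pair $(J,\varphi)$ as above. We apply $\varphi$ to vectors coordinatewise.

**Assumption 1.** There is $\ell>0$ such that, for all $\sigma\in\{{\rm R},{\rm B}\}^n$ and all $k,k'\in J^n$,
$$\sum_i\big(\varphi(k_i)-\varphi(k_i')\big)\big(g_i^{\sigma_i}(k')-g_i^{\sigma_i}(k)\big)\ge\ell\,\|\varphi(k)-\varphi(k')\|^2. \tag{2}$$

The case $\sigma=({\rm B},\dots,{\rm B})$ with $\varphi(k)=-1/k$ is the analogue of the condition in [BG19]. We take $J$ above one because $g_i^{\rm R}$ is nondecreasing in $k_i$ on $(0,1]$, so no market satisfies (2) there.

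Let $G_i=\min\{g_i^{\rm R},g_i^{\rm B}\}$. A profile $k$ is an *equilibrium* if $G(k)=0$.

**Assumption 2.** On $J^n$, the functions $g_i^\sigma$ are Lipschitz, $G_i(k)>0$ when $k_i=\underline k$, and $G_i(k)<0$ when $k_i=\overline k$. There is an equilibrium $k^*\in J^n$ at which each bidder has exactly one binding constraint.

**Lemma 3.1.** *Under Assumption 1, inequality (2) also holds with $G_i$ in place of $g_i^{\sigma_i}$. In particular, $J^n$ contains at most one equilibrium.*

*Proof.* Let $\sigma_i$ attain the minimum in $G_i$ at whichever of $k,k'$ has the smaller $i$-th coordinate. Replacing $g_i^{\sigma_i}$ by $G_i$ then cannot decrease the $i$-th term of (2). ∎

One might hope that a large monotonicity constant prevents cycling. To measure the constant without reference to scale, let $A$ be the Jacobian of $x\mapsto(-g_i^{\sigma_i}(\varphi^{-1}(x)))_i$, and consider the condition
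$$y^\top Ay\ \ge\ (1-\zeta)\sum_iA_{ii}y_i^2\qquad\text{for all }y,\text{ all }\sigma,\text{ and almost all }x\in\varphi(J)^n. \tag{3}$$
Bidders who do not interact satisfy (3) with $\zeta=0$. Taking $y$ to be a coordinate vector shows that no strongly monotone market does better. Our main result is the following.

**Theorem 3.2.** *Let $\Phi$ be a min pacing or dual-optimal rule with $\Phi(0,0)>1$. Let $J\subset(1,\infty)$ be any compact interval whose interior contains $51/50$, $\Phi(0,0)$ and $f(0)$. Fix any $\varphi$ as above and any $\zeta\in(0,1)$.*

*There is a market with $\Theta(1/\zeta)$ bidders, independent of $T$, that satisfies Assumptions 1 and 2 and condition (3), and has the following property. If all bidders use $\Phi$, with $\alpha\log T\to0$ and $\alpha T\to\infty$, then all but two bidders have*
$$\mathsf{Regret}_i=\Omega(T).$$
*Moreover, for large $T$, with probability at least $1-1/T$ all multipliers remain in $J$ until the last $O(1/\alpha)$ rounds.*

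For the two algorithms of [BBF+24], the condition $\Phi(0,0)>1$ means $\mu_1<1$. The last sentence of the theorem shows that the failure happens inside the region where the assumptions hold. The proof, in Appendix B, has five steps.

1. *The market.* We build the three teams and verify the assumptions.
2. *Responses to prices.* We derive the few properties of $\Phi$ that we need.
3. *Starting the cycle.* The two extra bidders leave one team with stored budget and another with stored ROS slack.
4. *Amplification.* Each phase passes at least twelve times as much stored slack to the next team.
5. *Regret.* Every team member buys expensive items in one long phase and declines cheaper ones in another.

The same assumptions suffice once the idle service is tethered.

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold and all bidders use tethered min pacing with $\alpha=T^{-1/2}$ and $w=T^{-1/8}$. Then $\mathsf{Regret}_i=O(\sqrt T)$ for every $i$. For large $T$, with probability at least $1-1/T$, every ROS violation is $O(\sqrt T)$ and every remaining budget is at least $1$ until the last $O(\sqrt T)$ rounds. The constants depend on the market, $J$, $\varphi$ and the initial points.*

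The proof is in Appendix C.

## Appendix A. Noise and budget caps

Both proofs study the *uncapped process*, in which bids ignore the remaining budget. Let $\nu=(\alpha\log T)^{1/3}$, which tends to zero.

**Lemma A.1.** *For large $T$, the following event $\mathcal E$ has probability at least $1-1/T$ in the uncapped process: for all $i$, $\sigma$ and $1\le t<t'\le T+1$,*
$$\Big|\alpha\sum_{j=t}^{t'-1}\big(g^\sigma_{i,j}-g_i^\sigma(k_j)\big)\Big|\le\nu\big(1+\alpha(t'-t)\big).$$

*Proof.* The summands are martingale differences bounded by $2$. Put $m=t'-t$. By Azuma's inequality and $(1+\alpha m)^2\ge4\alpha m$, each inequality fails with probability at most
$$2\exp\Big(-\frac{\nu^2(1+\alpha m)^2}{8\alpha^2m}\Big)\le2e^{-\nu^2/(2\alpha)}=2T^{-1/(2\nu)}.$$
A union bound finishes the proof. ∎

**Observation A.2.** The budget remaining before round $t$ is $\rho_i(T-t+1)+\sum_{t'<t}g^{\rm B}_{i,t'}$. Suppose these sums are all at least $-K$ in the uncapped process. Then, until the last $(K+1)/\min_i\rho_i$ rounds, all remaining budgets are at least $1$ and the actual process coincides with the uncapped one.

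## Appendix B. Proof of the lower bound

We choose constants $N,\delta,M,H$ first, then a small $\epsilon>0$, and finally let $T$ be large. In Steps 1–4, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$. They are uniform over time and over all $T$ that are large enough given $\epsilon$.

### Step 1: The Market

We list item types with masses, in convenient units. To obtain a market as in Section 2, divide all monetary amounts by $\overline k$. Then divide masses and budgets by $Z=1+\text{(total mass)}$, and put the remaining probability on a worthless item. This multiplies every expected slack by $\chi=1/(Z\overline k)$.

Set
$$k_0=\frac{51}{50},\qquad N=\Big\lceil\frac{100}\zeta\Big\rceil+1,\qquad\omega=\frac{50}{N-1}\le\frac\zeta2,\qquad M=10^5\,\overline k.$$
There are three teams of $N$ *members*, indexed modulo $3$. Team $j-1$ *precedes* team $j$. There are also two *starters*, named $+$ and $-$.

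Choose $\delta>0$ so that $f([-3\delta,3\delta])$ lies in the interior of $J$. Define a reference profile by $k_i^\circ=k_0$ for members and $k^\circ_\pm=f(\mp\delta)$ for starters.

**Shared items.** An item of type $(i,j)$ has no reserve. It is worth $1$ to $i$, a uniform amount in $[0,1/\overline k]$ to $j$, and nothing to anyone else. Its mass is $2\overline kW_{ij}$, where
$$W_{ij}=\begin{cases}\omega&\text{if } i\ne j\text{ are teammates},\\ 2\omega&\text{if the team of }j\text{ precedes the team of }i,\\ \epsilon^{2/3}&\text{if }i\text{ is in team }0\text{ and }j=+,\text{ or }i\text{ is in team }2\text{ and }j=-,\\ 0&\text{otherwise.}\end{cases}$$
On $J^n$, bidder $i$ wins all items of type $(i,j)$ and spends $W_{ij}k_j$ on them in expectation. Since $2\omega N\in(100,101]$, the row sums of $W$ are at most $152$.

**Private items.** A private item is worth $1$ to one bidder and nothing to the others. A member has private items whose reserves $r\in J$ have mass density
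$$m(r)=\begin{cases}1/(r-1)&\text{on the }\textit{window }[k_0,k_0+\epsilon],\\ M/\epsilon^2&\text{on }[k_0-\epsilon^2,k_0)\cup(k_0+\epsilon,k_0+\epsilon+\epsilon^2],\\ H&\text{elsewhere in }J.\end{cases}$$
For a starter, the density is $\epsilon/(r-1)$ on $J$.

Every bidder also has *cheap* private items, with reserves uniform on $[0,1]$. Each unit of their mass adds $1/2$ to the expected ROS slack.

- For a member, choose the cheap mass so that the ROS slack at $k^\circ$ is $52\epsilon$. This is possible because, without cheap items, that slack is at most $304\overline k-M/100<0$. Choose the budget so that the budget slack at $k^\circ$ is $-\epsilon$.
- For a starter, the cheap mass is $2\epsilon(k^\circ_\pm-\underline k)$. The per-round budget is one plus its largest expected spend on $J^n$.

**Drifts.** Let $D_i^\sigma=g_i^\sigma/(\chi\epsilon)$, and define
$$Y^{\rm R}(k)=\frac1\epsilon\int_{k_0}^k(r-1)m(r)\,dr,\qquad Y^{\rm B}(k)=\frac1\epsilon\int_{k_0}^kr\,m(r)\,dr,\qquad q_i=\frac1\epsilon\sum_jW_{ij}(k_j-k_j^\circ).$$
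On $J^n$, members and starters satisfy, respectively,
$$D_i^{\rm R}=52-Y^{\rm R}(k_i)-q_i,\qquad D_i^{\rm B}=-1-Y^{\rm B}(k_i)-q_i, \tag{4}$$
$$D_\pm^{\rm R}=k^\circ_\pm-k_\pm,\qquad D_\pm^{\rm B}\ge1/\epsilon. \tag{5}$$
We have $|q_i|\le152\overline k/\epsilon$, while each interval of density $M/\epsilon^2$ changes $Y^{\rm R}$ and $Y^{\rm B}$ by at least $1000\overline k/\epsilon$. Hence, for a member,
$$\text{both drifts are }\ge1/\epsilon\text{ if }k_i\le k_0-\epsilon^2,\quad\text{and }\le-1/\epsilon\text{ if }k_i\ge k_0+\epsilon+\epsilon^2. \tag{6}$$

**Lemma B.1.** *For large $H$ and then small $\epsilon$, the market satisfies Assumptions 1 and 2 and condition (3).*

*Proof.* The Jacobian of $(-g_i^{\sigma_i}/\chi)_i$ with respect to $k$ is $\operatorname{diag}(d)+W$. Whatever $\sigma$ is, we have $d_i\ge1$ for a member in the window, $d_i\ge(\underline k-1)H\ge1$ for a member outside it, and $d_i\ge\epsilon$ for a starter.

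Substitute $y_i=\varphi'(k_i)\psi_i$ and put $Q=\sum_i\varphi'(k_i)d_i\psi_i^2$. Condition (3) becomes
$$\sum_{i,j}\varphi'(k_i)W_{ij}\psi_i\psi_j\ge-\zeta Q.$$
Let $I$ be the set of members in the window. Every two distinct members satisfy $W_{ij}+W_{ji}=2\omega$, so
$$\sum_{i,j\in I}W_{ij}\psi_i\psi_j=\omega\Big(\sum_{i\in I}\psi_i\Big)^2-\omega\sum_{i\in I}\psi_i^2 .$$
On $I$ we have $\varphi'(k_i)=\varphi'(k_0)+O(\epsilon)$. The terms with $i,j\in I$ therefore contribute at least $-(\omega+O(\epsilon))Q$.

Every other term has absolute value $O(W_{ij}/\sqrt{d_id_j})\,Q=O(H^{-1/2}+\epsilon^{1/6})\,Q$, with constants independent of $H$. Since $\omega\le\zeta/2$ and the number of terms is fixed, (3) follows. Each slack is a sum of piecewise $C^1$ functions of single coordinates, so we may integrate along segments in $\varphi(J)^n$. Together with $d_i\ge\epsilon$, this gives Assumption 1.

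The Lipschitz and boundary conditions follow from (4)–(6). For the equilibrium, put the starters at $k_\pm^\circ$ and all members at a common multiplier. The members' budget drift is positive at $k_0-\epsilon^2$ and equals $-1$ at $k_0$, so it vanishes in between. At that point $D_i^{\rm R}>52$. Thus only the budget binds for members, and only the ROS constraint binds for starters. ∎

### Step 2: Responses to Prices

Until Step 5, we work with the uncapped process on $\mathcal E$. Let each round occupy a time interval of length $\chi\epsilon\alpha$, so that the horizon is $S=\chi\epsilon\alpha T\to\infty$. Lemma A.1 gives
$$\Big|a_i(s')-a_i(s)-\int_s^{s'}D_i^{\rm R}\Big|\le\nu'(1+s'-s)\qquad(s<s'), \tag{7}$$
and likewise for $b_i$ and $D_i^{\rm B}$. Here $\nu'\to0$ as $T\to\infty$ with $\epsilon$ fixed. We take $\nu'\ge\alpha$, so it also bounds the change of an account in one round.

**Lemma B.2.** *There is a constant $C$ such that, with $\Lambda=C\log(1/\epsilon)$ and $\epsilon$ small:*

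1. *If $\Phi(a,b)\ge\underline k$, then $\min\{a,b\}\ge-C$. If $\Phi(a,b)\le\overline k$, then $\min\{a,b\}\le C$.*
2. *For $\kappa<\kappa'$ in $J$, there is $\xi>0$ such that $\Phi(a,b)\le\kappa$, $a'\le a+\xi$ and $b'\le b+\xi$ imply $\Phi(a',b')<\kappa'$.*
3. *Suppose $\Phi(a,b)\in J$. If $b\ge\Lambda$, then $|\Phi(a,b)-f(a)|\le\epsilon^2$. If $a\ge\Lambda$, then $|\Phi(a,b)-h(b)|\le\epsilon^2$.*

*Proof.* For min pacing, take $C$ larger than $|f^{-1}|$ and $|h^{-1}|$ on $J$. Take $\xi$ smaller than the increments of $f^{-1}$ and $h^{-1}$ from $\kappa$ to $\kappa'$.

For dual-optimal pacing, $\Phi\le\kappa$ is equivalent to $(\kappa-1)\lambda+\kappa\mu\ge1$, and likewise with both inequalities reversed. So $\Phi\ge\underline k$ bounds $\lambda$ and $\mu$ from above, and $\Phi\le\overline k$ gives $\max\{\lambda,\mu\}\ge1/(2\overline k)$. This proves part 1. Part 2 follows from
$$(\kappa'-1)\lambda'+\kappa'\mu'\ge(\kappa'/\kappa)\,e^{-\max\{1,\theta\}\xi}>1$$
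for small $\xi$. For part 3, use $f(a)-\Phi=\Phi\mu/\lambda$ and $h(b)-\Phi=(\Phi-1)\lambda/\mu$. If $C\ge3\max\{1,1/\theta\}$, the relevant numerator is $O(\epsilon^3)$ and its denominator is at least $1/(2\overline k)$. ∎

**Lemma B.3.** *Let $\kappa<\kappa'$ in $J$ and $\gamma>0$ be independent of $T$. Consider one bidder and times $s<s'$ with $k_i(s)\in J$.*

1. *Suppose that during $[s,s')$ both drifts are at most $-\gamma$ whenever $k_i>\kappa$. If $k_i(s)\le\kappa$ or $s'-s\ge5C/\gamma$, then $k_i(s')<\kappa'$.*
2. *Suppose that during $[s,s')$ both drifts are at least $\gamma$ whenever $k_i<\kappa'$. If $k_i(s)\ge\kappa'$ or $s'-s\ge5C/\gamma$, then $k_i(s')>\kappa$.*

*Proof.* In part 1, we have $k_i\le\kappa$ at some time in $[s,s']$. Otherwise, by (7), $\min\{a_i,b_i\}$ would fall by more than $2C$, contradicting Lemma B.2(1). From the last such round until $s'$, each account rises by at most $2\nu'\le\xi$. Now apply Lemma B.2(2). Part 2 is the same argument with the roles of the two states in Lemma B.2(2) exchanged. ∎

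### Step 3: Starting the Cycle

For a member, define the position $z_i=(k_i-k_0)/\epsilon$ and the *charge*
$$c_i=b_i/51-a_i .$$
A large positive charge is stored budget, and a large negative charge is stored ROS slack. By (4), the drift of $c_i$ is
$$\frac{50q_i-1}{51}-52+e(k_i),\qquad\text{where }\ e(k)=\frac1\epsilon\int_{k_0}^k\frac{r-k_0}{k_0}\,m(r)\,dr. \tag{8}$$
The factor $1/51$ makes the bidder's own multiplier nearly cancel from this expression.

**Lemma B.4.** *The profile never leaves $J^n$. There is a time $s_1=O(\Lambda)$ from which every member satisfies*
$$-2\epsilon\le z_i\le1+2\epsilon,\qquad q_i=\sum_{\text{members }j}W_{ij}z_j+o(1),\qquad e(k_i)=o(1). \tag{9}$$
*Let $X_*=\frac{50}{51}\delta\epsilon^{-1/3}$. At time $s_1$, the charges in teams $0$, $1$ and $2$ are $X_*+O(\Lambda)$, $O(\Lambda)$ and $-X_*+O(\Lambda)$, respectively.*

*Proof.* **Staying in $J^n$.** Formulas (4)–(6) hold until the first exit. Lemma B.3, with levels close to the endpoints of $J$, shows that no member exits and that no starter exits downward.

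Consider a starter, and put $a^\circ_\pm=\mp\delta$. By (5), it has $b_\pm\ge\Lambda$ from time $2\epsilon\Lambda$ on, and $a_\pm=o(1)$ until that time. Afterwards, by Lemma B.2(3), the drift of $a_\pm$ is
$$f(a_\pm^\circ)-f(a_\pm)+O(\epsilon^2).$$
By (7), it follows that $|a_\pm-a_\pm^\circ|\le2\delta$ throughout. Since $\Phi(a,b)\le f(a)$, the starter does not exit upward either.

**Settling.** For $d\in[\epsilon,2\delta]$, the drift above points toward $a_\pm^\circ$ and has size $\Omega(d)$ whenever $|a_\pm-a_\pm^\circ|\ge d/3$. So if this distance is at most $d$ from some time on, it is at most $d/2$ from $O(1)$ time later on. After $O(\Lambda)$ halvings, $a_\pm-a^\circ_\pm$ and $k_\pm-k_\pm^\circ$ remain $O(\epsilon)$. The starters then contribute $O(\epsilon^{2/3})$ to $q_i$.

By (6) and Lemma B.3, the bounds on $z_i$ in (9) hold from time $5C\epsilon$ on. They imply $e(k_i)=O(1)$.

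Once the starters have settled, $q_i\ge-o(1)$. Both drifts in (4) are then at most $-1/2$ whenever $Y^{\rm R}(k_i)>53$. By Lemma B.3, we have $Y^{\rm R}(k_i)\le54$ from $O(1)$ time later on. Call that time $s_1$. From then on, $0\le e(k_i)\le100\epsilon\,Y^{\rm R}(k_i)=O(\epsilon)$ if $k_i\ge k_0$. If $k_0-2\epsilon^2\le k_i<k_0$, then $0\le e(k_i)\le2\epsilon(M+H\epsilon^2)$. This proves (9).

**The charges at $s_1$.** Apart from the starters' contribution, the drift (8) is $O(1/\epsilon)$ before time $5C\epsilon$ and $O(1)$ afterwards. It therefore integrates to $O(\Lambda)$. By (5) and (7), starter $\pm$ adds to each charge in the team that it affects
$$\frac{50}{51}\epsilon^{-1/3}\int_0^{s_1}(k_\pm-k^\circ_\pm)=-\frac{50}{51}\epsilon^{-1/3}a_\pm(s_1)+o(1)=\pm X_*+o(1).\qquad∎$$

### Step 4: Amplification

Call a member *low* if $z_i\le3\epsilon$ and *high* if $z_i\ge1-3\epsilon$. A team is low or high if all its members are. Let $L=10C$.

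**Lemma B.5.** *Let $i$ be a member and let $s\ge s_1+L$.*

1. *If $c_i\le-2\Lambda$ throughout $[s-L,s]$, then $i$ is low at time $s$.*
2. *If $c_i\ge2\Lambda$ and the preceding team is low throughout $[s-L,s]$, then $i$ is high at time $s$.*
3. *If the preceding team is high throughout $[s-L,s]$, then $i$ is low at time $s$.*

*Proof.* In part 1, $a_i=b_i/51-c_i\ge\Lambda$. So Lemma B.2 gives $|b_i|\le C$ and $|k_i-h(b_i)|\le\epsilon^2$ throughout the interval. By (4) and (9), $D_i^{\rm B}\le-1/2$ whenever $k_i>k_0$. Hence $k_i\le k_0$ at some time in the interval. After the last such round, $b_i$ rises by at most $2\nu'$. Thus $k_i(s)\le k_0+3\epsilon^2$.

In part 2, $b_i=51(c_i+a_i)\ge\Lambda$, so $|a_i|\le C$ and $|k_i-f(a_i)|\le\epsilon^2$. Also $q_i\le50+o(1)$ and $Y^{\rm R}(k_0+\epsilon)=1$. Hence $D_i^{\rm R}\ge1/2$ whenever $k_i<k_0+\epsilon$. The same argument gives $k_i(s)\ge k_0+\epsilon-3\epsilon^2$.

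In part 3, $q_i\ge100-o(1)$, so both drifts are at most $-1/2$ whenever $k_i>k_0$. Apply Lemma B.3 with $\kappa=k_0$ and $\kappa'=k_0+3\epsilon^2$. ∎

We record three consequences of (7)–(9), valid from time $s_1$ on.

- **(F1)** Every charge has drift at most $97$ in absolute value, since $-o(1)\le q_i\le151+o(1)$.
- **(F2)** If the preceding team is low, then $c_i$ has drift at most $-3+o(1)$, since $q_i\le50+o(1)$.
- **(F3)** Teammates satisfy $|c_i(s)-c_{i'}(s)|\le s/2+O(\Lambda)$. Indeed, their charges differ by $O(\Lambda)$ at time $s_1$. Since $q_i-q_{i'}=\omega(z_{i'}-z_i)$ and $\omega\le1/2$, their drifts differ by at most $25/51+o(1)$.

We say that *phase $j$ starts at time $s\ge s_1$ with size $X$* if the following hold at time $s$:

- the least charge in team $j$ equals $X$, where $X\ge X_*/2$ and $X\ge20s$;
- all charges have absolute value at most $2X$;
- all charges in team $j-1$ are at most $-X/10^4$.

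Since $\Lambda=o(X_*)$, Lemma B.4 shows that phase $0$ starts at time $s_1$.

**Lemma B.6.** *Suppose phase $j$ starts at time $s$ with size $X\le S$. Then phase $j+1$ starts by time $0.4X$, with a size in $[12X,19X]$. In between, there is an interval of length at least $X/4$ during which team $j$ is high and the other two teams are low.*

*Proof.* Let $s'$ be the first time after $s$ at which a charge in team $j$ is below $2\Lambda$ or a charge in team $j-1$ is above $-2\Lambda$. By (F1), $s'-s=\Omega(X)>3L$.

Apply the three parts of Lemma B.5 in order. Until $s'$, team $j-1$ is low from $s+L$ on, team $j$ is high from $s+2L$ on, and team $j+1$ is low from $s+3L$ on. During $[s+3L,s')$, equation (8) therefore gives:

| Team | $q_i$ | Drift of $c_i$ |
|---|---|---|
| $j$ | $50+o(1)$ | $-3+o(1)$ |
| $j+1$ | $2\omega N+o(1)$ | between $46$ and $47.1$ |
| $j-1$ | $o(1)$ | between $-52.1$ and $-52$ |

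The charges in team $j-1$ fall, so it is team $j$ that ends this interval. Thus $s'=s+X/3+o(X)$, which gives the last claim of the lemma.

At time $s'$, the charges in team $j+1$ lie in $[13X,18X]$, and those in team $j-1$ lie in $[-20X,-17X]$. By (F3) at time $s\le X/20$, those in team $j$ lie in $[0,X/40+o(X)]$.

Let $s''=s'+X/100$. By (F1), each charge moves by at most $X$ during $[s',s'']$. So team $j-1$ stays low. By (F2), every charge in team $j$ at time $s''$ is at most
$$\frac X{40}-\frac{3X}{100}+o(X)=-\frac X{200}+o(X).$$
Let $X'\in[12X,19X]$ be the least charge in team $j+1$ at time $s''$. The displayed bound is below $-X'/10^4$. All charges have absolute value at most $21X\le2X'$. Finally,
$$s''\le\Big(\frac1{20}+\frac13+\frac1{100}+o(1)\Big)X\le0.4X\le\frac{X'}{20}.$$
So phase $j+1$ starts at time $s''$. ∎

### Step 5: Regret

Now fix $\epsilon$. From here on, constants may depend on it.

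Iterate Lemma B.6, and consider the last three phases of size at most $S$. They exist because $S\to\infty$. Each has size at least $S/19^3$, and all three end by time $0.4S$. So on $\mathcal E$, each member $i$ is high in $\Omega(T)$ rounds and low in $\Omega(T)$ rounds during the first half of the horizon.

All accounts stay at least $-C$. By Observation A.2, the actual process coincides with the uncapped one until the last $O(1/\alpha)$ rounds. This proves the last sentence of Theorem 3.2. It also shows that the actual ROS violation is $O(1/\alpha)=o(T)$ on $\mathcal E$.

Consider two kinds of private items of bidder $i$ in the first half of the horizon:

- those that arrive while $i$ is high and have reserve in $[k_0+\epsilon/2,\,k_0+2\epsilon/3]$, all of which it wins;
- those that arrive while $i$ is low and have reserve in $[k_0+\epsilon/6,\,k_0+\epsilon/3]$, all of which it loses.

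Multipliers are chosen before items are drawn. So by Azuma's inequality there is $\beta>0$ such that, with probability tending to one, there are at least $K=\lfloor\beta T\rfloor$ items of each kind.

In hindsight, buy $K$ items of the second kind and give up
$$\Big\lceil K\,\frac{k_0+\epsilon/3}{k_0+\epsilon/2}\Big\rceil$$
items of the first kind. Spend does not increase, so the budget is respected. Value increases by $\Omega(T)$, which also removes the $o(T)$ violation of the ROS constraint. Hence $\mathsf{OPT}_i-\sum_tu_{i,t}=\Omega(T)$ with probability tending to one. This difference is always at least $-T$, so $\mathsf{Regret}_i=\Omega(T)$. Theorem 3.2 follows. ∎

## Appendix C. Proof of the regret bound for tethered min pacing

As in [BBF+24], we first show that the binding constraints are identified in $O(\sqrt T)$ rounds and then argue near the equilibrium.

Consider the uncapped process, with time $s=\alpha(t-1)$. Let $x_i=\min\{x_i^{\rm R},x_i^{\rm B}\}$ and $x^*=\varphi(k^*)$. We regard $g_i^\sigma$ and $G$ as Lipschitz functions of $x$. For large $T$, we have $w\ge2\nu$ and $w-\nu>2\alpha$.

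### Step 1: Approaching the Equilibrium

Work on $\mathcal E$, and cut time into blocks of length $\Delta=\alpha\lceil\sqrt w/\alpha\rceil$. We claim that, over each block,
$$x(s+\Delta)=x(s)+\Delta\,G(x(s))+O(\Delta^2). \tag{10}$$

Each $x_i$ moves by at most $\Delta$ during the block. So over any subinterval of length $d$, the sum $\alpha\sum_tg^\sigma_{i,t}$ equals $d\,(g_i^\sigma(x(s))+O(\Delta))$ up to an error of $2\nu$.

For the upper bound in (10), let $\sigma$ attain $G_i(x(s))$. We have $x_i^\sigma(s)\le x_i(s)+w$, tethering only lowers $x_i^\sigma$, and $2\nu\le w\le\Delta^2$.

For the lower bound, unroll the update. It expresses $x_i(s+\Delta)$ as a minimum over ways of cutting the block into segments assigned alternately to the two services. Each candidate is the sum of a starting value of at least $x_i(s)$, the scaled slacks of its segments, and $w$ for each switch. A candidate with $j$ switches is therefore at least
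$$x_i(s)+\Delta\,G_i(x(s))-O(\Delta^2)-2\nu(j+1)+jw.$$
Since $w\ge2\nu$, this proves (10).

By Assumption 2 and compactness, $G_i$ points inward and is bounded away from zero near the two faces of $\varphi(J)^n$ in direction $i$. So (10) keeps $x$ in the interior of $\varphi(J)^n$. Lemma 3.1 now gives
$$\|x(s+\Delta)-x^*\|^2\le(1-2\ell\Delta)\|x(s)-x^*\|^2+O(\Delta^2).$$
Hence, for every fixed $r_0>0$, there is a constant $s_0$ such that $\|x(s)-x^*\|\le r_0$ for all $s\ge s_0$, when $T$ is large.

### Step 2: Identifying the Binding Constraints

Let $\sigma_i^*$ be the constraint that binds for bidder $i$ at $k^*$. Choose $r_0,\gamma>0$ so that the ball of radius $r_0$ about $x^*$ lies in $\varphi(J)^n$, and on this ball each bidder's other expected slack exceeds $g_i^{\sigma_i^*}$ by at least $\gamma$.

Call the other service's number minus $x_i^{\sigma_i^*}$ the *gap*. In each round, the gap changes by $\alpha$ times the difference of the two slacks and is then projected onto $[-w,w]$. On $\mathcal E$, it reaches $w$ during $[s_0,s_0+1]$, because $\gamma-2\nu>2w$ with room to spare. Applying Lemma A.1 from its most recent visit to $w$ shows that it stays at least $w-\nu>2\alpha$ afterwards.

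Let $t_0=\lceil(s_0+1)/\alpha\rceil+1$. Let $\tau$ be the first round $t\in[t_0,T]$ in which $\|x_t-x^*\|>r_0$ or some gap is at most $2\alpha$, and let $\tau=T+1$ if there is none. This is a stopping time, and $\tau=T+1$ on $\mathcal E$.

For $t_0\le t<\tau$, we have exactly
$$x_{i,t+1}=x_{i,t}+\alpha g_{i,t}^{\sigma_i^*}. \tag{11}$$
For these rounds, Assumption 1 gives
$$\mathbb E\big[\|x_{t+1}-x^*\|^2\mid\text{past}\big]\le(1-2\alpha\ell)\|x_t-x^*\|^2+n\alpha^2.$$
Summing, we obtain
$$\mathbb E\sum_{t_0\le t<\tau}\|x_t-x^*\|^2\le\frac{r_0^2+n\alpha^2T}{2\alpha\ell}=O(\sqrt T). \tag{12}$$

### Step 3: Constraints and Regret

Tethering only lowers a service's number. So on $\mathcal E$, for both constraints,
$$\alpha\sum_{t'<t}g^\sigma_{i,t'}\ \ge\ x^\sigma_{i,t}-x_{i,1}\ \ge\ \varphi(\underline k)-\varphi(\overline k).$$
With Observation A.2, this proves the claims about the constraints. It also shows that, on $\mathcal E$, the actual and uncapped processes agree until the last $O(\sqrt T)$ rounds.

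Fix a bidder $i$. Let $\pi=1/(k_i^*-1)$ if $\sigma_i^*={\rm R}$, and $\pi=1/k_i^*$ otherwise. Let $\mathcal L_t(\kappa)$ be the value plus $\pi$ times the slack of constraint $\sigma_i^*$ that bidder $i$ would obtain in round $t$ by bidding $\kappa v_{i,t}$. Up to an additive constant, $\mathcal L_t$ equals $\pi(k_i^*\cdot\text{value}-\text{payment})$. By truthfulness, the bid $k_i^*v_{i,t}$ maximizes it, so $\mathsf{OPT}_i\le\sum_t\mathcal L_t(k_i^*)$.

Every round contributes $O(1)$ to this sum and to the reward. Therefore, on $\mathcal E$, the realized regret is at most
$$O(\sqrt T)+\sum_{t_0\le t<\tau}\big(\mathcal L_t(k_i^*)-\mathcal L_t(k_{i,t})\big)+\pi\sum_{t_0\le t<\tau}g_{i,t}^{\sigma_i^*},$$
where both sums refer to the uncapped process. By (11), the last sum telescopes to $O(1/\alpha)=O(\sqrt T)$.

Each term of the first sum is nonnegative. It vanishes unless the two bids have different outcomes, and in that case the price lies between them. So the term is at most $\pi|k_{i,t}-k_i^*|$ times the absolute difference in value won. Value won is monotone in the bid, and its expectation $g_i^{\rm R}-g_i^{\rm B}+\rho_i$ is Lipschitz. Hence the term has conditional expectation $O(\|x_t-x^*\|^2)$. By (12), the first sum has expectation $O(\sqrt T)$.

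The complement of $\mathcal E$ adds at most $1$ to the expected regret. This proves Theorem 3.3. ∎
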